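\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Asq}{\mathcal{A}_{sqrt}}
\newcommand{\Ahub}{\mathcal{A}_{hub}}
\newcommand{\Asw}{\mathcal{A}_{sweep}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\title{Parallel Balanced Allocations with Bundles:\\ The Cost of Beating the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study heavily loaded parallel balls-into-bins problems in which each ball chooses one of a few \emph{bundles} of $t$ bins, and adds one unit of load to every bin of that bundle. In each round, balls exchange messages with the bins of their own bundles. Random choices miss an average load of $\lambda$ by about $\sqrt\lambda$, and we ask how quickly communication can reduce this error. Lenzen, Parter and Yogev proved a $\log\log\lambda$ lower bound for $t=1$, but only for a restricted class of threshold algorithms.

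We prove lower bounds that restrict neither the algorithm nor the message size. They hold on random instances with sufficiently many bins. We complement them with algorithms for arbitrary instances in which balls have two bundles and any two bins share $O(1)$ balls. For such instances, bundles of logarithmic size and any fixed number $r$ of rounds, this determines the worst-case error up to factors polylogarithmic in the instance size. It is $\lambda^{1/2^{r+1}}$ if all bins have about the same average load $\lambda$, and $\lambda^{1/(r+2)}$ if their average loads vary up to $\lambda$.

For random instances with $tn$ bins of equal average load $\lambda\le n^{1/(60\log\log n)}$, we also determine the number of rounds up to an additive constant. Maximal load $\lambda+D$ takes $\log_2\min\{t,\log\lambda/\log D\}\pm O(1)$ rounds, for $C(t\log n)^2\le D\le\lambda$ and a constant $C$.

Finally, we obtain a lower bound for distributed discrepancy minimization. Set systems of size $N$ in which each element lies in at most $\log N$ sets have discrepancy $O(\log N)$ by the Beck--Fiala theorem. We show that achieving any polylogarithmic discrepancy on them with high probability takes $\Omega(\sqrt{\log N/\log\log N})$ rounds in the LOCAL model.
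\end{abstract}

\section{Introduction}

If $m\gg n$ balls are placed at random into $n$ bins, a typical bin misses the average load $\lambda=m/n$ by about $\sqrt\lambda$. The same square root appears whenever a fractional allocation is rounded at random~\cite{RT87}. Sequential algorithms can remove the dependence on $\lambda$ altogether. In this paper, we ask how many rounds of communication a parallel algorithm needs to do so.

\paragraph{Balls that Occupy One Bin.}
The sequential two-choice process~\cite{ABKU99} has maximal load $\lambda+O(\log\log n)$ for every $m$~\cite{BCSV06}. Parallel algorithms were introduced by Adler et al.~\cite{ACMR98}, and Lenzen and Wattenhofer~\cite{LW16} gave tight bounds for $m=n$. For $m\gg n$, Lenzen, Parter and Yogev~\cite{LPY19} achieved load $\lambda+O(1)$ in $O(\log\log\lambda+\log^*n)$ rounds.

They also identified a square-root law. If $x$ balls per bin are unallocated, each contacts a random bin, and bins accept up to a threshold, then roughly $\sqrt x$ balls per bin are rejected. This gives a $\log\log\lambda$ lower bound for threshold algorithms with uniformly random requests. They asked whether other symmetric algorithms are faster, and whether the lower bound extends to more general threshold algorithms. Behind both questions lies a basic one: is the square-root law a property of threshold algorithms, or of local communication itself?

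\paragraph{Balls that Occupy Several Bins.}
The answer depends on how many bins a ball occupies. A connection uses all links of a path~\cite{Cole98}, a replicated object uses all disks of a placement group, and a job may need a chain of machines~\cite{BBC10}. We therefore give each ball $K\ge2$ \emph{options}, each a bundle of at most $t$ bins. The ball selects one option, and the load $L_v$ of bin $v$ is the number of selected options containing it. If $s_v$ options contain $v$, random choices give it expected load $s_v/K$. We call $\max_v|L_v-s_v/K|$ the \emph{discrepancy} of the allocation. For $K=2$, the Beck--Fiala theorem~\cite{BF81} guarantees discrepancy $O(t)$, however large the loads are.

In a \emph{random instance} there are $m$ balls and $t$ \emph{tiers} of bins. Tier $i$ has $n_i$ bins and average load $\lambda_i=m/n_i\ge1$. Each option consists of one uniformly random bin from each tier, and all these choices are independent. We write $n=\min_i n_i$ and $\lambda=\max_i\lambda_i=m/n$. The \emph{gap} is the largest amount by which a load exceeds the average of its tier. For $t=1$ this is the usual problem with $K$ choices.

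\paragraph{Our Results.}
In a round, balls send messages to the bins of their options, and the bins reply. Logarithms are to base $2$, $N$ is the total number of balls and bins, and $C$ denotes a sufficiently large constant. Our first result determines the round complexity for equal loads up to an additive constant.

\begin{theorem}\label{thm:tight}
Consider a random instance in which every tier has $n$ bins. Let $2\le K\le\lambda$ and $C(t\log n)^2\le D\le\lambda\le n^{1/(60\log\log n)}$. The least number of rounds in which gap at most $D$ can be achieved with high probability (w.h.p.) is
\[
\log\min\Big\{t,\ \frac{\log\lambda}{\log D}\Big\}\pm O(1).
\]
The upper bound uses only two options per ball.
\end{theorem}

Within this range of $\lambda$, bundles of constant size therefore allow a polylogarithmic gap in $O(1)$ rounds. For $t=\lceil\log\lambda\rceil$ and $D=\log^5n$, the complexity is $\log\log\lambda-\log\log\log n\pm O(1)$. The square-root law thus fails for small bundles and binds every algorithm for large ones.

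The lower bound comes from the following trade-offs, which are our main result. The second one shows that unequal loads are exponentially harder.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $g\ge1$ and $r\ge0$ be integers. Consider a random instance with $n\ge(K^2t\lambda)^{2r+11}$, and put $\beta=Cg(K\lambda)^{2/g}$. For every $r$-round algorithm, both the expected gap and the expected discrepancy are at least
\begin{enumerate}
\item[(a)] $\lambda^{1/2^{r+1}}/\beta-1$, if $t\ge2g$ and all tiers have average load $\lambda$;
\item[(b)] $\lambda^{1/(r+2)}/((r+1)\beta)-1$, if $t=2g(r+1)$ and, for an integer $\Lambda\ge2$, there are $2g$ tiers of each average load $\Lambda^2,\Lambda^3,\dots,\Lambda^{r+2}=\lambda$.
\end{enumerate}
\end{theorem}

For $g=\lceil\log(K\lambda)\rceil$ we have $\beta=O(\log(K\lambda))$. The theorem allows unbounded messages, unbounded computation, unique names and shared randomness.

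Both exponents are optimal, and the algorithms that attain them do not need a random instance. Say that an instance has \emph{bounded overlap} if any two bins occur together in the options of $O(1)$ balls. For $K=2$, the instances of Theorem~\ref{thm:lower} have this property w.h.p. The \emph{degree} of a bin is the number of balls that have it in exactly one of their two options.

\begin{theorem}\label{thm:upper}
Consider any instance with $K=2$, bounded overlap and degrees at most $\Delta$. The following discrepancies can be achieved w.h.p.
\begin{enumerate}
\item[(a)] If all degrees lie in $[\Delta/2,\Delta]$: $O(t\log N\cdot\Delta^{1/2^{r+1}})$ in $r$ rounds, and $O((t\log N)^2)$ in $\log t+O(1)$ rounds.
\item[(b)] For arbitrary degrees: $O\big(t^2\log N\cdot(\Delta^{1/(r+2)}+(2t)^{2r})\big)$ in $r$ rounds, and $O(t^2\log N)$ in $O(t\log\Delta)$ rounds.
\end{enumerate}
\end{theorem}

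For $t=1$ our lower bounds say nothing, and our algorithms give a polylogarithmic rather than a constant gap. In particular, we do not decide the conjecture of~\cite{LPY19} on threshold algorithms for $t=1$.

\paragraph{Distributed Discrepancy Minimization.}
Given a set system, one seeks a $\pm1$ coloring of the elements whose sum on each set is small in absolute value. In the LOCAL model, the network is the incidence graph of elements and sets.

\begin{corollary}\label{cor:bf}
Fix $c\ge1$. Consider set systems with $N$ sets and elements in total, in which each element lies in at most $\log N$ sets and any two sets share at most $12$ elements. A LOCAL algorithm that achieves discrepancy $O(\log^cN)$ on all such systems with probability $1-1/N$ needs $\Omega(\sqrt{\log N/\log\log N})$ rounds.
\end{corollary}

Theorem~\ref{thm:upper} applies to these systems by leaving the second option empty. It gives polylogarithmic discrepancy in $O(\log^2N)$ rounds, and in $\log\log N+O(1)$ rounds if the set sizes are within a factor of two of each other.

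\paragraph{Additional Related Work.}
Iterated square roots also arise in selfish load balancing~\cite{BFGGHM07} and in history-independent load balancing~\cite{BKSS26}.

The case $t=1$, $K=2$ of discrepancy minimization is degree splitting~\cite{GHKMSU17}. Maus, Nolin and Schager~\cite{MNS26} achieve error $\varepsilon\deg(v)+O(1)$ in a number of rounds roughly proportional to $1/\varepsilon$. Theorem~\ref{thm:upper}(a) gives error $O(\log^2N)$ in $O(1)$ rounds on simple graphs with degrees in $[\Delta/2,\Delta]$. For vertex splitting, the distributed local lemma gives error $O(\sqrt{\Delta\log\Delta})$ in $\mathrm{poly}(\log\log N)$ rounds~\cite{FGHMN26}. The standard randomized lower bound for splitting is $\Omega(\log_\Delta\log N)$, from sinkless orientation~\cite{BFH16}. It is trivial once logarithmic error is allowed. The bound of Corollary~\ref{cor:bf} has the same order as that of Kuhn, Moscibroda and Wattenhofer for covering problems~\cite{KMW16}. Like theirs, our instance uses geometrically growing degrees.

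Our proof follows the scheme of \emph{round elimination via self-reduction}, introduced by Khoury and Schild for matchings~\cite{KS25}. One turns an $r$-round algorithm into an $(r-1)$-round algorithm for the same problem and tracks the growth of the error. The scheme was simplified in~\cite{BCDO26} and generalized by Balliu, d'Amore and Olivetti~\cite{BDO26}. Their general theorem requires valid local configurations to differ in at least two labels, and it is strongest when one label dominates each configuration. Approximate balance has neither property. The paper~\cite{BDO26} also gives an algorithm for high-girth graphs that collects errors at sampled centers. Our hubs are related to these centers and to the superbin leaders of~\cite{LPY19}.

\subsection{Our Approach in a Nutshell}

\paragraph{The Algorithms.}
A bin with error $x$ can cancel it in expectation by asking about $x$ of its balls to choose again. This causes new errors of about $\sqrt x$, which gives the square-root law. To do better, we select a sparse random set of \emph{hubs}. An ordinary bin cancels its error almost exactly, using balls whose other bins are all hubs. The hubs then spread what they have received so thinly that no bin gets much of it. Such balls exist only if the hub density is at least $\lambda^{-O(1/t)}$, and so the shortcut becomes available after about $\log t$ rounds.

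\paragraph{The Lower Bound.}
Given what a bin knows when it sends its last replies, the decisions of its balls are independent. Hence a bin with error $\delta$ can predict all but about $\delta^2$ of them. Two bins of a ball have independent information, given what the ball knew one round earlier. If both can predict its decision, the ball could have decided a round earlier.

The difficulty is that a few bins may predict very badly, as the hubs do. We show that, when bundles are large, almost no bundle has a prescribed half made up of such bins. Removing a round then changes about a $\delta^2/\lambda$ fraction of the decisions. With equal loads, this squares the error. With unequal loads, it hardly affects bins whose load is well below $\lambda/\delta$, so each removed round costs only the most heavily loaded tiers.

\section{Preliminaries}

An event holds \emph{w.h.p.} if it has probability at least $1-N^{-c}$, for an arbitrary fixed $c\ge1$. We put $h=C\log N$, with $C$ large in terms of $c$. We take union bounds over polynomially many events without comment. The next lemma collects the inequalities of Bernstein, Azuma and Chernoff.

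\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(i)] If the $X_j$ are independent and centered, $|X_j|\le2b$, and their total variance is at most $4\sigma^2$, then $|\sum_jX_j|\le\sigma\sqrt h+bh$ w.h.p.
\item[(ii)] If the $X_j$ are martingale differences and $|X_j|\le2b_j$, then $|\sum_jX_j|\le(h\sum_jb_j^2)^{1/2}$ w.h.p.
\item[(iii)] If $X$ is binomial and $x\ge6\E X$, then $\Pr[X\ge x]\le2^{-x}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:anti}
Let $X$ be a sum of independent $0$-$1$ variables with total variance $\sigma^2$. If $D\ge1$ and $\sigma\ge6D$, then $\Pr[|X-\tau|>D]\ge1/2$ for every real $\tau$.
\end{lemma}
\begin{proof}
By the Berry--Esseen inequality for independent summands, the distribution function of $(X-\E X)/\sigma$ is within $1/\sigma$ of the standard normal one. Hence $\Pr[|X-\tau|\le D]\le(D+2)/\sigma\le1/2$.
\end{proof}

\section{The Parallel Algorithms for Equal Loads}\label{sec:alg}

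\paragraph{The Model.}
Each ball has a port for every bin of each of its options. Initially it does not know which bins are behind these ports. Balls and bins know their own names and the parameters of the instance, and bins know their tier. In each round, balls send messages through their ports, and then bins reply. After the last round, every ball selects an option. An algorithm that samples up to $K$ random options adaptively is a special case, since the options can be drawn in advance.

Our algorithms solve a rounding problem. Let $A=(a_{ve})$ be a matrix with entries in $\{0,\pm1\}$, with a row for each bin $v$ and a column for each ball $e$. In the algorithms, we say that $v$ is a bin of $e$, and $e$ a ball of $v$, if $a_{ve}\ne0$. Each ball has at most $k\ge2$ bins, bin $v$ has $d_v\le\Delta\le 2N$ balls, and two bins share at most $\kappa=O(1)$ balls. Ball $e$ is given $y_e\in[-\frac12,\frac12]$ and must output $x_e\in\{\pm1\}$. The \emph{error} is $\|A(x-y)\|_\infty$.

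For Theorem~\ref{thm:upper}, let column $e$ be the indicator vector of the first option of $e$ minus that of the second, and let $x_e=1$ select the first option. Then $L_v-s_v/2=(Ax)_v/2$, so we take $k=2t$ and $y=0$.

\paragraph{Resampling.}
A \emph{resampling step} has a rate $p\in(0,1]$ and a correction $z$ with $\|z\|_\infty\le p/2$. Each ball, independently with probability $p$, redraws $x_e$ with mean $y_e+z_e/p$. Writing $u=x-y$, the step replaces $u$ by
\begin{equation}\label{eq:step}
(1-p)u+z+w.
\end{equation}
Given the past, the coordinates of the \emph{noise} $w$ are independent and centered, with $|w_e|\le2$ and variance at most $4p$. Ball $e$ knows $w_e$. By Lemma~\ref{lem:conc}(i), every fixed vector $c$ satisfies w.h.p.
\begin{equation}\label{eq:noise}
|\langle c,w\rangle|\le\sqrt{ph}\,\|c\|_2+h\|c\|_\infty.
\end{equation}
Step $0$ has $p=1$ and $z=0$. We write $u^{(i)}$ for the value of $u$ after step $i$, and $w^{(i)}$ for the noise of that step. A ball whose computed correction exceeds $p/2$ in absolute value uses $z_e=0$ instead. Thus the properties of the noise always hold. We will show that w.h.p.\ no correction is discarded.

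Corrections are computed with the following operator. For a threshold $\theta>0$, let $J$ be the diagonal matrix with $J_{vv}=1/d_v$ if $d_v\ge\theta$ and $J_{vv}=0$ otherwise. Put $\Pi=A^{\mathsf T}JA$. Multiplying a vector held by the balls by $\Pi$ takes one round.

\begin{lemma}\label{lem:leak}
The matrix $\Pi$ is symmetric with spectrum in $[0,k]$. If $d_v\ge\theta$, then row $v$ of $A(I-\Pi)$ has squared Euclidean norm at most $\kappa k^2d_v/\theta$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $0\le u^{\mathsf T}\Pi u=\sum_vJ_{vv}(Au)_v^2\le\sum_v\sum_{e:a_{ve}\ne0}u_e^2\le k\|u\|_2^2$.

Write $A_v$ for row $v$ of $A$. Since $(AA^{\mathsf T})_{vv}J_{vv}=1$, the row in question is $-\sum_{v'\ne v}(AA^{\mathsf T})_{vv'}J_{v'v'}A_{v'}$. Each of its entries has absolute value at most $k\kappa/\theta$. Its $\ell_1$ norm is at most $\sum_{v'\ne v}|(AA^{\mathsf T})_{vv'}|\le kd_v$. Multiplying the two bounds gives the claim.
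\end{proof}

\paragraph{The Algorithm $\Asq$:}
Assume that all degrees lie in $[\Delta/4,\Delta]$, and take $\theta=\Delta/4$. Let $M=256k^2h$. If $\Delta<M$, step $0$ already has error at most $\sqrt{hM}=O(kh)$ w.h.p., so assume $\Delta\ge M$. Put $\mu_i=M(\Delta/M)^{1/2^i}$ and $p_i=\mu_i/\Delta$.
\begin{enumerate}
\item Perform step $0$.
\item For $i=1,\dots,r$, resample with rate $p_i$ and correction $z^{(i)}=-(1-p_i)\Pi w^{(i-1)}$.
\end{enumerate}

\begin{lemma}\label{lem:sqrt}
Let $r\le h$ and $\xi=Aw^{(r)}$. Then w.h.p.\ $\|\xi\|_\infty\le2\sqrt{h\mu_r}$ and $\|Au^{(r)}-\xi\|_\infty=O(kh)$. In particular, the error after $r$ rounds is $O(kh\Delta^{1/2^{r+1}})$.
\end{lemma}
\begin{proof}
Since $\mu_i\ge h$, inequality~\eqref{eq:noise} gives $\|Aw^{(i)}\|_\infty\le2\sqrt{h\mu_i}$ for all $i$ w.h.p. Using $\mu_i=\sqrt{M\mu_{i-1}}$, we get
\[
\|z^{(i)}\|_\infty\le k\cdot\frac4\Delta\cdot2\sqrt{h\mu_{i-1}}=\frac{p_i}2,
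\]
so no correction is discarded. By~\eqref{eq:step},
\[
u^{(i)}-w^{(i)}=(1-p_i)\big[(u^{(i-1)}-w^{(i-1)})+(I-\Pi)w^{(i-1)}\big].
\]
Hence $Au^{(r)}-\xi=\sum_{j<r}\gamma_jA(I-\Pi)w^{(j)}$ for fixed numbers $\gamma_j\in[0,1]$. By Lemmas~\ref{lem:leak} and~\ref{lem:conc}(ii), each coordinate of this sum is w.h.p.\ at most $2k\sqrt{\kappa rh}=O(kh)$ in absolute value.
\end{proof}

This proves the first part of Theorem~\ref{thm:upper}(a), since one can stop after $\lceil\log\log\Delta\rceil$ rounds.

For the second part, let all degrees lie in $[\Delta/2,\Delta]$. Put $r=\lceil\log(10k)\rceil$ and $\Gamma=\Delta^{1/(10k)}$, so that $\mu_r\le M\Gamma$. If $\Gamma\le CM$, then $\Asq$ has error $O(kh\sqrt\Gamma)=O(k^2h^{3/2})$ and we are done. We therefore assume $\Gamma>CM$, with $C$ large in terms of $\kappa$. In particular,
\begin{equation}\label{eq:small}
2\sqrt{h\mu_r}\le\Gamma^2/2.
\end{equation}

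Each bin $v$ will control a \emph{pool} $P_v$ of its balls. To \emph{cancel} a number $\rho$ with $|\rho|\le|P_v|/2$, it sets $f_e=y_e-a_{ve}\rho/|P_v|\in[-1,1]$ for $e\in P_v$ and rounds these values by systematic sampling. That is, it lays half-open intervals of lengths $(1+a_{ve}f_e)/2$ end to end and draws $U$ uniformly from $[0,1)$. It sets $x_e=a_{ve}$ if the interval of $e$ meets $U+\mathbb Z$, and $x_e=-a_{ve}$ otherwise. Then
\begin{equation}\label{eq:cancel}
\E x_e=f_e\qquad\text{and}\qquad\Big|\rho+\sum_{e\in P_v}a_{ve}(x_e-y_e)\Big|\le2.
\end{equation}

\paragraph{The Algorithm $\Ahub$:}
\begin{enumerate}
\item Each bin independently becomes a hub with probability $\varepsilon=\Gamma^{-4}$ and informs its balls. The other bins are \emph{ordinary}. A ball $e$ with $k_e$ bins joins at most one pool:
\begin{enumerate}
\item it joins the pool of each of its hubs with probability $4\Gamma^4/\Delta$;
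\item if exactly one of its bins is ordinary, it joins the pool of that bin with probability $4\Gamma^2/(\Delta\varepsilon^{k_e-1})$.
\end{enumerate}
\item The balls outside the pools run $r$ rounds of $\Asq$ on their submatrix $A_0$. Let $\xi=A_0w^{(r)}$.
\item Each ordinary bin $v$ cancels $\xi_v$.
\item Each hub $v$ cancels $\xi_v+\zeta_v$, where $\zeta_v$ is the sum of $a_{ve}(x_e-y_e)$ over the balls in pools of ordinary bins.
\end{enumerate}
The probabilities in Step~1 sum to less than $1$, because $\Delta=\Gamma^{10k}$ and $k\le\Gamma$. Steps~1, 3 and~4 take one round each, for a total of $r+3=\log k+O(1)$ rounds.

\begin{claim}\label{cl:pools}
W.h.p., the following hold. Pools of ordinary bins have size in $[\Gamma^2,5\Gamma^2]$, and pools of hubs have size in $[\Gamma^4,5\Gamma^4]$. Each hub has at most $5k\Gamma^6$ balls in pools of ordinary bins. Each bin has $O(kh)$ balls in pools of hubs other than itself.
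\end{claim}
\begin{proof}
Fix a bin $v$ and condition on whether it is a hub. Each of the four quantities is a sum $X$ of indicators, one for each ball of $v$. Their expectations lie in $[2\Gamma^2,4\Gamma^2]$, $[2\Gamma^4,4\Gamma^4]$, $[0,4k\Gamma^2/\varepsilon]$ and $[0,4k\varepsilon\Gamma^4]$, respectively.

A ball of $v$ shares a second bin with fewer than $\kappa k$ other balls of $v$. By greedy coloring, the indicators split into $\kappa k$ classes of independent variables. Applying Lemma~\ref{lem:conc}(i) to each class gives $|X-\E X|\le\sqrt{\kappa kh\,\E X}+\kappa kh$ w.h.p. As $\kappa kh\le\Gamma/16$, the claim follows.
\end{proof}

Fix hubs and pools with these properties. Each bin has $O(k\Gamma^6)$ pooled balls, which is less than $\Delta/4$. Thus Lemma~\ref{lem:sqrt} applies to $A_0$, and by~\eqref{eq:small} Step~3 can be carried out w.h.p.

\begin{claim}\label{cl:hubs}
W.h.p., $|\xi_v+\zeta_v|\le\Gamma^4/2$ for every hub $v$. Hence Step~4 can be carried out.
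\end{claim}
\begin{proof}
For an ordinary bin $v'$, let $q_{v'}\le\kappa$ be the number of balls of $v$ in $P_{v'}$. Then $\sum_{v'}q_{v'}^2\le5\kappa k\Gamma^6$. Split $\zeta_v$ into $\sum_ea_{ve}(x_e-f_e)$ and $\sum_ea_{ve}(f_e-y_e)$.

Given $\xi$, different pools contribute independent centered terms to the first sum, bounded by $2q_{v'}$. This sum is therefore $O(\sqrt{kh}\,\Gamma^3)$ w.h.p.

The second sum equals $\langle c,\xi\rangle=\langle A_0^{\mathsf T}c,w^{(r)}\rangle$, where $c$ depends only on the hubs and pools, vanishes on hubs, and has $|c_{v'}|\le q_{v'}/\Gamma^2$. We have
\[
\|A_0^{\mathsf T}c\|_2^2\le k\Delta\|c\|_2^2\le5\kappa k^2\Delta\Gamma^2,\qquad\|A_0^{\mathsf T}c\|_\infty\le k\kappa/\Gamma^2.
\]
By~\eqref{eq:noise} and~\eqref{eq:small}, the second sum is $O(k\Gamma^3)$ w.h.p. Altogether $|\xi_v+\zeta_v|=O(k\sqrt h\,\Gamma^3)$, which is at most $\Gamma^4/2$ since $\Gamma>CM$.
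\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
It remains to bound the error of $\Ahub$. The unpooled balls contribute $\xi_v+O(kh)$ to bin $v$. An ordinary bin has no ball in the pool of another ordinary bin. By~\eqref{eq:cancel}, the pool of $v$ cancels $\xi_v$, together with $\zeta_v$ if $v$ is a hub, up to an error of $2$. The pools of other hubs contribute $O(kh)$ by Claim~\ref{cl:pools}. The error is thus $O(kh)$.
\end{proof}

\paragraph{From Discrepancy to Gap.}
In a random instance we want loads near $\lambda$, rather than near $s_v/2$. Put $b_v=s_v-2\lambda$, so that $L_v-\lambda=(b+Ax)_v/2$. In one round, the balls can compute $y=-A^{\mathsf T}b/(2\lambda)$.

\begin{lemma}\label{lem:frac}
Under the assumptions of Theorem~\ref{thm:tight} with $K=2$, the following hold w.h.p. The instance has bounded overlap, all degrees lie in $[3\lambda/2,3\lambda]$, $\|y\|_\infty\le1/2$, and $\|b+Ay\|_\infty=O(k+h)$.
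\end{lemma}
\begin{proof}
The number of balls whose options contain two given bins is binomial with mean $O(\lambda/n)=N^{-\Omega(1)}$. So is the number of balls that have a given bin in both options. All these numbers are $O(1)$ w.h.p. Also $|b_v|\le\sqrt{h\lambda}$ w.h.p., and hence $d_v=2\lambda\pm O(\sqrt{h\lambda})$. As $\lambda\ge C(t\log n)^2$, the first three statements follow.

For the last one, fix $v$ and write
\[
(b+Ay)_v=b_v\Big(1-\frac{d_v}{2\lambda}\Big)-\sum_{v'\ne v}c_{v'}b_{v'},\qquad c_{v'}=\frac{(AA^{\mathsf T})_{vv'}}{2\lambda}.
\]
The first term is $O(h)$. Condition on the set of balls whose options contain $v$, and on their options. W.h.p.\ there are at most $3\lambda$ of them, and every other bin occurs in $O(1)$ of their options. Now $c$ is fixed, with $\|c\|_\infty=O(1/\lambda)$ and $\|c\|_1=O(k)$.

The remaining choices of bins are independent and uniform in their tiers, with $v$ excluded. Each $b_{v'}$ thus has conditional mean $O(1)$, so the sum has mean $O(k)$. Up to a constant, it is a sum of independent terms of size $O(1/\lambda)$, one for each remaining choice, with total variance $O(\lambda\|c\|_2^2)=O(k)$. Lemma~\ref{lem:conc}(i) completes the proof.
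\end{proof}

\section{Lower Bound for All Algorithms}\label{sec:lower}

We first replace the random instance by a tree. We then show how to remove one round from an algorithm on this tree, and finally iterate that step. Shared randomness can be fixed throughout, since we bound expectations. The \emph{target} $\tau_v$ of a bin in tier $i$ is $\lambda_i$ when we study the gap, and $s_v/K$ when we study the discrepancy. The proof treats both cases together.

\subsection{Reduction to a Tree}

A ball $e$ has $Kt$ \emph{slots}. Slot $(j,i)$ leads to the bin $v_{j,i}$ that its $j$th option has in tier $i$. We view the instance as a bipartite multigraph whose edges are marked by slots. Each node carries a \emph{label} consisting of its name and its random bits. Let $B(o,R)$ be the labeled neighborhood of radius $R$ around a node $o$. After $r$ rounds, the decision of ball $e$ is a function of $B(e,2r)$.

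The \emph{Poisson tree} is grown from a root, which is a ball or a bin, by the following independent choices. A ball has one child bin for each slot that does not lead to its parent. A bin of tier $i$ has, for each $j\le K$, a Poisson$(\lambda_i)$ number of child balls attached through their slot $(j,i)$. Each node gets independent random bits and an independent uniform name, from $[m]$ for balls and from $[n_i]$ for bins of tier $i$.

We write $\E_i$ when the root is a bin $v$ of tier $i$, and $\E_\circ$ when it is a ball $e$. The Mecke formula for Poisson processes~\cite[Chapter 4]{LP17} gives, for every nonnegative function $f$ of a tree with a distinguished edge,
\begin{equation}\label{eq:mecke}
\E_i\sum_{e\sim v}f(e,v)=\lambda_i\sum_{j=1}^K\E_\circ f(e,v_{j,i}).
\end{equation}

\begin{lemma}\label{lem:couple}
Let $R$ be odd. Choose one or two independent uniform bins from specified tiers of a random instance. Compare their neighborhoods of radius $R$ with those of the roots of independent Poisson trees, and let $Z$ be the expected total size of the latter. For every $S\le n/2$, the total variation distance is at most $Z/S+2K\lambda S^2/n$.
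\end{lemma}
\begin{proof}
The random bits play no role. With probability at least $1-Z/S-S^2/n$, the truncated trees have at most $S$ nodes, and no name repeats among the balls or within a tier. Fix such an outcome $F$, with $c_i$ bins in tier $i$. Let $\omega$ be the product of $1/n_i$ over all roots and edges of $F$, where $i$ is the tier of the bin involved.

As $R$ is odd, all bins of $F$ are at depth less than $R$. Among the children of a bin of tier $i$, each pair of a ball name and an option index occurs a Poisson$(1/n_i)$ number of times. So the trees produce $F$ with probability $\omega\prod_ie^{-K\lambda_ic_i}$.

The instance produces $F$ if the roots and the slots in $F$ take their prescribed values and all other slots avoid the bins of $F$. This has probability at least $\omega\prod_i(1-c_i/n_i)^{Km}$. Since $1-x\ge e^{-x-x^2}$ for $0\le x\le1/2$, the ratio of the second probability to the first is at least $\exp(-\sum_iK\lambda_ic_i^2/n_i)\ge1-K\lambda S^2/n$. Summing over $F$ proves the lemma.
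\end{proof}

An \emph{$r$-round rule} assigns to each ball $e$ of the tree bits $x_{e,1},\dots,x_{e,K}$, by a measurable function of $B(e,2r)$. The bits need not sum to one. The load $L_v$ is the sum of the bits of the options that contain $v$. The \emph{mean error} of the rule in tier $i$ is $\E_i|L_v-\tau_v|$.

\begin{lemma}\label{lem:transfer}
Let $n\ge(K^2t\lambda)^{2r+11}$. If an $r$-round algorithm has expected gap or expected discrepancy $G$, then for the corresponding targets some $r$-round rule has mean error at most $2G+1$ in every tier.
\end{lemma}
\begin{proof}
A uniform bin of any tier has $\E|L_v-\tau_v|\le2G$. For the gap, this holds because the deviations within a tier sum to zero. Use the decision function of the algorithm as the rule, extended arbitrarily to views with repeated names.

Put $Q=K^2t\lambda\ge4$. For $R=2r+1$ and one root, $Z\le\sum_{j=0}^rQ^j(1+K\lambda)\le Q^{r+1}$. Lemma~\ref{lem:couple} with $S=2Q^{r+3}$ gives a coupling of the two neighborhoods that fails with probability at most $Q^{-2}$. In the tree, $|L_v-\tau_v|\le s_v+\lambda$, which has second moment at most $Q^2$. By Cauchy--Schwarz, failure of the coupling adds at most $1$ to the mean error.
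\end{proof}

The next lemma says that few options lie inside a rare, locally defined set of bins. Its proof uses the familiar device of transferring a counting bound from random graphs to local rules on trees (see, e.g.,~\cite{BS18}).

\begin{lemma}\label{lem:rare}
Let $I$ be a set of $g$ tiers with common average load $\lambda'$. Suppose that bins of the tree are marked according to their neighborhoods of some fixed radius, and that a root bin of any tier in $I$ is marked with probability at most $\eta/2$, where $\eta>0$. Then, for a root ball,
\[
\sum_{j=1}^K\Pr[v_{j,i}\text{ is marked for all }i\in I]\le6K\eta^g+2g/\lambda'.
\]
\end{lemma}
\begin{proof}
Take random instances with the same average loads and $m'\to\infty$ balls. Give their nodes independent labels distributed as in our fixed tree, and ignore their new names. Mark a bin if its neighborhood is a tree that would be marked. The distance in Lemma~\ref{lem:couple} tends to zero, for one root and for two. Hence the fraction of marked bins in each tier of $I$ has mean at most $\eta/2+o(1)$ and variance $o(1)$. With probability $1-o(1)$, all these fractions are at most $\eta$.

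Now fix a set of density at most $\eta$ in each tier of $I$. The number of options that meet all $g$ sets is binomial with mean at most $K\eta^gm'$. By Lemma~\ref{lem:conc}(iii), it exceeds $(6K\eta^g+2g/\lambda')m'$ with probability at most $2^{-2gm'/\lambda'}$. There are at most $2^{gm'/\lambda'}$ choices of the sets. So with probability $1-o(1)$ the bound holds for all of them, and in particular for the marked sets.

The expected number per ball of options that are marked throughout $I$ is therefore at most $6K\eta^g+2g/\lambda'+o(1)$. Count these options at their bins in one tier of $I$. By Lemma~\ref{lem:couple}, Fatou's lemma and~\eqref{eq:mecke}, the lower limit of this expectation is at least the sum in the statement.
\end{proof}

\subsection{Eliminating One Round}

Put $\alpha=\beta/8=(C/8)\,g(K\lambda)^{2/g}$.

\begin{lemma}\label{lem:elim}
Let $r\ge1$ and $\delta\ge1$. Suppose that an $r$-round rule $x$ has mean error at most $\delta$ in $2g$ tiers with common average load $\lambda'$. Then there is an $(r-1)$-round rule $x'$ such that, for a root ball $e$,
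\[
\sum_{j=1}^K\Pr[x'_{e,j}\ne x_{e,j}]\le\alpha\delta^2/\lambda'.
\]
In every tier $i$, the mean error of $x'$ exceeds that of $x$ by at most $\alpha\delta^2\lambda_i/\lambda'$.
\end{lemma}
\begin{proof}
The second statement follows from the first by~\eqref{eq:mecke}. To prove the first, put $\eta=(K\lambda)^{-1/g}$ and $D=4\delta/\eta$.

Call $B(v,2r-1)$ the \emph{view} of bin $v$. It determines $\tau_v$. For a neighbor $e$ of $v$, the neighborhood $B(e,2r)$ consists of this view and two more layers in the branch of $e$. These layers are disjoint for different neighbors $e$ and are grown independently. Hence, given the view, $L_v$ is a sum of independent bits. Let $p_{e,v}$ be the conditional mean of the bit contributed by $e$, and let
\[
\sigma_v^2=\sum_{e\sim v}p_{e,v}(1-p_{e,v}).
\]
Call $v$ \emph{noisy} if $\sigma_v\ge6D$ and \emph{quiet} otherwise. The \emph{prediction} of $v$ for $e$ is $1$ if $p_{e,v}\ge1/2$ and $0$ otherwise.

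\begin{claim}\label{cl:predict}
For each of the $2g$ tiers $i$, a root bin of tier $i$ is noisy with probability at most $\eta/2$. Moreover, for a root ball $e$,
\[
\sum_{j=1}^K\Pr[v_{j,i}\text{ is quiet and mispredicts }x_{e,j}]\le72D^2/\lambda'.
\]
\end{claim}
\begin{proof}
By Lemma~\ref{lem:anti} and Markov's inequality, the root bin is noisy with probability at most $2\Pr[|L_v-\tau_v|>D]\le2\delta/D=\eta/2$. Given the view, a prediction is wrong with probability $\min\{p_{e,v},1-p_{e,v}\}\le2p_{e,v}(1-p_{e,v})$. A quiet bin thus makes at most $2\sigma_v^2\le72D^2$ mistakes in expectation. Now apply~\eqref{eq:mecke}.
\end{proof}

Root the tree at a ball $e$ and let $W=B(e,2r-2)$. For each bin $v$ of $e$, let $Y_v$ be the part of the branch of $v$ at distances $2r-1$ and $2r$ from $e$. Given $W$, the $Y_v$ are independent. Together with $W$ they make up $B(e,2r)$, and the view of $v$ is exactly $(W,Y_v)$.

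Define $x'_{e,j}$ to be the more likely value of $x_{e,j}$ given $W$. This is an $(r-1)$-round rule. Fix $j$, and let $\widetilde Y$ be an independent copy of $Y=(Y_v)_v$ given $W$. Since $\min\{p,1-p\}\le2p(1-p)$,
\begin{equation}\label{eq:copies}
\Pr[x'_{e,j}\ne x_{e,j}]\le\Pr[x_{e,j}(W,Y)\ne x_{e,j}(W,\widetilde Y)].
\end{equation}

Split the $2g$ tiers into sets $I_1$ and $I_2$ of size $g$. Let $Y^*$ agree with $Y$ at the bins $v_{j,i}$ with $i\in I_1$, and with $\widetilde Y$ at all other bins. The configurations $(W,Y)$, $(W,Y^*)$ and $(W,\widetilde Y)$ have the same distribution.

For $i\in I_1$, the bin $v_{j,i}$ has the same view in the first two configurations. It is thus quiet in both or in neither, and it makes the same prediction in both. Suppose that $x_{e,j}$ differs between these two configurations. Then either all these $g$ bins are noisy, or one of them is quiet and mispredicts in one of the two configurations. The same argument applies to $I_2$ and the last two configurations. Therefore the right side of~\eqref{eq:copies} is at most
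\[
\sum_{a=1}^2\Pr[v_{j,i}\text{ is noisy for all }i\in I_a]+2\sum_{i\in I_1\cup I_2}\Pr[v_{j,i}\text{ is quiet and mispredicts }x_{e,j}].
\]
Sum over $j$, and apply Claim~\ref{cl:predict} and Lemma~\ref{lem:rare}. As $K\eta^g=1/\lambda\le1/\lambda'$, the total is at most
\[
\frac{2(6+2g)+288gD^2}{\lambda'}\le\frac{304gD^2}{\lambda'}=\frac{4864\,g(K\lambda)^{2/g}\delta^2}{\lambda'}\le\frac{\alpha\delta^2}{\lambda'}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:zero}
Every $0$-round rule has mean error at least $\sqrt{\lambda_i}/\alpha$ in tier $i$.
\end{lemma}
\begin{proof}
The bits of a ball depend only on its own label. So the numbers $X_1$ and $X_0$ of balls that contribute $1$ and $0$ to the root bin are independent Poisson variables. The deviation $L_v-\tau_v$ is $X_1-\lambda_i$ or $(1-1/K)X_1-X_0/K$, depending on the target. In both cases its mean is $\E X_1-\lambda_i$.

If $\E X_1\le\lambda_i/2$, the mean error is at least $\lambda_i/2$. Otherwise condition on $X_0$. A Poisson variable $X$ of mean $\mu\ge1/2$ satisfies $\E|X-z|=\Omega(\sqrt\mu)$ uniformly in $z$, so the mean error is $\Omega(\sqrt{\lambda_i})$. The lemma follows because $\alpha\ge C/8$.
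\end{proof}

\subsection{Iterating the Elimination}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G$ be the expected gap or discrepancy, and put $\delta=2G+1$. By Lemma~\ref{lem:transfer}, some $r$-round rule has mean error at most $\delta$ in all tiers.

(a) Lemma~\ref{lem:elim} removes one round and replaces the bound $\delta$ by $\delta+\alpha\delta^2\le2\alpha\delta^2$. In other words, it squares $2\alpha\delta$. After $r$ applications, Lemma~\ref{lem:zero} gives $(2\alpha\delta)^{2^r}\ge\sqrt\lambda$. Hence $\delta\ge\lambda^{1/2^{r+1}}/(2\alpha)$, which implies the stated bound on $G$.

(b) For $0\le\ell\le r$, let \emph{group} $\ell$ consist of the $2g$ tiers of average load $\Lambda^{\ell+2}$. Suppose that $\delta\le\Lambda/(4\alpha(r+1))$. We show by downward induction on $\ell$ that some $\ell$-round rule has mean error at most
\[
\Big(1+\frac{r-\ell}{r+1}\Big)\delta\le2\delta
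\]
in groups $0,\dots,\ell$. This holds for $\ell=r$. Given such a rule for $\ell\ge1$, apply Lemma~\ref{lem:elim} to group $\ell$. In each lower group, the mean error grows by at most $\alpha(2\delta)^2/\Lambda\le\delta/(r+1)$, as required.

For $\ell=0$, Lemma~\ref{lem:zero} gives $2\delta\ge\Lambda/\alpha$, a contradiction. Thus $\delta>\Lambda/(4\alpha(r+1))$, and the bound on $G$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For the upper bound, use two options per ball and spend one round computing the vector $y$ of Lemma~\ref{lem:frac}. Then solve the rounding problem with $\Delta=3\lambda$. Since
\[
2(L_v-\lambda)=(b+Ay)_v+(A(x-y))_v,
\]
Section~\ref{sec:alg} gives gap $O((t\log n)^2)$, which is at most $D$, in $\log t+O(1)$ rounds. Alternatively, run $\Asq$ until $\Delta^{1/2^{r+1}}\le\sqrt D$. This takes $\log(\log\lambda/\log D)+O(1)$ rounds and gives gap $O(t\log n\cdot\sqrt D)$, which is again at most $D$.

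For the lower bound we may assume $t\ge2$ and $r\le\log\log\lambda$. Since $K^2t\lambda\le\lambda^4$, the assumption on $\lambda$ gives $n\ge(K^2t\lambda)^{2r+11}$. The gap never exceeds $N$, so an algorithm with gap at most $D$ w.h.p.\ has expected gap at most $D+1$. Theorem~\ref{thm:lower}(a) with $g=\lfloor t/2\rfloor\ge t/3$ yields
\[
\lambda^{1/2^{r+1}}\le(D+2)\beta\le D^3\lambda^{12/t}.
\]
Taking logarithms gives $2^{r+1}\ge\min\{t,\log\lambda/\log D\}/15$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bf}]
Take the instance of Theorem~\ref{thm:lower}(b) with
\[
K=2,\quad\Lambda=\lceil\log^{c+2}N\rceil,\quad r=\Big\lfloor\gamma\sqrt{\frac{\log N}{\log\log N}}\Big\rfloor,\quad g=\lceil\log(2\lambda)\rceil,\quad n=\lceil\sqrt N\,\rceil.
\]
For a small constant $\gamma=\gamma(c)>0$ and large $N$, we have $2t\le\log N$ and $(4t\lambda)^{2r+11}\le n$. Also $(r+1)\beta=O(\log N)$. So every $r$-round algorithm has expected discrepancy $\Omega(\log^{c+1}N)$.

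Let the elements be the balls. For each bin $v$ and $j\in\{1,2\}$, let $S_v^j$ be the set of balls whose $j$th option contains $v$. Each element lies in $2t$ sets. There are at most $(2t+1)\lambda n\le N$ sets and elements, and we add isolated elements to reach $N$. The intersection size of two sets is binomial with mean at most $\lambda/n\le N^{-1/4}$. With probability $1-1/N$, all intersections therefore have at most $12$ elements.

A coloring $x$ defines an allocation with $L_v-s_v/2=\frac12\big(\sum_{e\in S_v^1}x_e-\sum_{e\in S_v^2}x_e\big)$. Each bin can simulate its two sets. Thus a LOCAL algorithm with the stated guarantee and at most $r$ rounds would give an $r$-round allocation algorithm with expected discrepancy at most $O(\log^cN)+N\cdot2/N$. This is a contradiction.
\end{proof}

\section{An Algorithm for Unequal Loads}

We now prove Theorem~\ref{thm:upper}(b), in the notation of Section~\ref{sec:alg}. The resampling rate falls by a factor $F$ in each step. A bin stops correcting its error once the later steps can no longer disturb it much, so bins retire in order of increasing degree.

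Simultaneous corrections can overshoot by a factor of $k$. To damp them, let $q\in\{0,k\}$ and put $\varphi(s)=(1-s)(1-s/k)^q$. On $[0,k]$ we have $|\varphi|\le B$, where $B=k$ if $q=0$, and $B=1$ if $q=k$. The latter holds because $|1-s|e^{-s}\le1$ for $s\ge0$.

Choose a number of steps $\ell\le h$ and a number $F\ge\max\{2,\Delta^{1/(\ell+2)},B^{2\ell}\}$. Put
\[
M'=64\kappa k^2h,\qquad p_i=F^{-i},\qquad\theta_i=M'F^{i+1},
\]
and let $\Pi_i=A^{\mathsf T}J_iA$ be the operator of Lemma~\ref{lem:leak} for the threshold $\theta_i$.

\paragraph{The Algorithm $\Asw$:}
\begin{enumerate}
\item Perform step $0$.
\item For $i=1,\dots,\ell$, resample with rate $p_i$ and correction $z^{(i)}=(1-p_i)(\varphi(\Pi_i)-I)u^{(i-1)}$.
\end{enumerate}
Each iteration takes $q+1$ rounds. For the analysis, define $\bar u^{(0)}=w^{(0)}$ and
\[
\bar u^{(i)}=(1-p_i)\varphi(\Pi_i)\bar u^{(i-1)}+w^{(i)}.
\]
By~\eqref{eq:step}, $u^{(i)}=\bar u^{(i)}$ as long as no correction has been discarded.

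\begin{claim}\label{cl:old}
Let $1\le i\le\ell$ and $d_v\ge\theta_i$, and let $H$ be a fixed matrix of spectral norm at most $1$. Then w.h.p.
\[
\big|(A(I-\Pi_i)H\bar u^{(i-1)})_v\big|\le\sqrt{hp_id_v}\qquad\text{and}\qquad\big|(A\bar u^{(i)})_v\big|\le3\sqrt{hp_id_v}.
\]
The second bound also holds for $i=0$ and every $v$.
\end{claim}
\begin{proof}
We have $\bar u^{(i-1)}=\sum_{j<i}T_jw^{(j)}$ for fixed matrices $T_j$ of spectral norm at most $B^\ell$. By Lemmas~\ref{lem:leak} and~\ref{lem:conc}(ii), the square of the first expression is w.h.p.\ at most
\[
h\cdot\ell B^{2\ell}\cdot\frac{\kappa k^2d_v}{\theta_i}\le h\cdot hF\cdot\frac{\kappa k^2d_v}{M'F^{i+1}}\le hp_id_v.
\]
For the second bound take $H=(I-\Pi_i/k)^q$, and bound $(Aw^{(i)})_v$ by~\eqref{eq:noise}, using $p_id_v\ge h$. The case $i=0$ follows from Lemma~\ref{lem:conc}(ii).
\end{proof}

\begin{claim}\label{cl:feasible}
W.h.p., no correction is discarded.
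\end{claim}
\begin{proof}
The polynomial $\chi(s)=(1-(1-s/k)^q)/s$ takes values in $[0,1]$ on $[0,k]$, and $\varphi(s)-1=-s(1+(1-s)\chi(s))$. If no correction was discarded before step $i$, then
\[
z^{(i)}=-(1-p_i)A^{\mathsf T}J_i\big[A\bar u^{(i-1)}+A(I-\Pi_i)\chi(\Pi_i)\bar u^{(i-1)}\big].
\]
By Claim~\ref{cl:old}, coordinate $v$ of the bracket is at most $4\sqrt{hp_{i-1}d_v}$ in absolute value whenever $d_v\ge\theta_i$. Hence $\|z^{(i)}\|_\infty\le4k\sqrt{hp_{i-1}/\theta_i}\le p_i/2$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Fix a bin $v$. Let $i\le\ell$ be the largest index with $d_v\ge\theta_i$, or $i=0$ if there is none. Then $d_v\le M'F^{i+2}$; for $i=\ell$ this uses $F^{\ell+2}\ge\Delta$. By Claims~\ref{cl:old} and~\ref{cl:feasible}, the error of $v$ after step $i$ is w.h.p.\ at most $3F\sqrt{hM'}$.

In the later steps, the balls of $v$ are redrawn at most $2p_{i+1}d_v\le2M'F$ times in expectation, and $O(M'F)$ times w.h.p. Each redraw changes the error by at most $2$. The final error is therefore $O(k^2hF)$.

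For the first statement take $q=0$, $\ell=r$ and $F=\max\{2,\Delta^{1/(r+2)},k^{2r}\}$. Here we may assume $r\le\log\Delta\le h$, as otherwise the bound is trivial. For the second take $q=k$, $\ell=\lceil\log\Delta\rceil$ and $F=2$.
\end{proof}

\section{Conclusion}

On sufficiently large random instances with equal loads, the square-root law of~\cite{LPY19} constrains every algorithm for about $\log t$ rounds, and hubs can break it afterwards. With unequal loads and large enough bundles, progress is exponentially slower. This yields a lower bound of $\Omega(\sqrt{\log N/\log\log N})$ rounds for the distributed Beck--Fiala problem.

Two questions remain open. The first is whether the trade-offs of Theorem~\ref{thm:upper} hold without bounded overlap. The second is the exact complexity of polylogarithmic discrepancy for the set systems of Corollary~\ref{cor:bf}. Our lower bound needs tree-like neighborhoods, and a substantially larger one seems to require instances of a different kind.

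\end{document}
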